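# How Long to Learn Before Pausing: Tight Bounds for Selective Learning with Bounded Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective learning, a learner watches an arbitrary sequence of $n$ data points, stops learning at a time of its choice, and holds one of $m$ models for a window of its choice. It competes with the best model for that window. For bounded-recall learners, which train on a window as long as the hold, Qiao and Valiant (2021) placed the optimal excess risk between $\log m/\log n$ and $\sqrt{\log m/\log n}$. We close this gap, and also treat the ratio $R$ between the update and hold durations as a design variable, an idea from work on pausing policy learning. For learners that fix their schedule in advance, we determine the minimax excess risk up to absolute constants for all $n$, $m$ and $R\ge1$. In the bounded-recall case $R=1$, the rate has a transition at $m=\sqrt{\log n}$, and neither earlier bound is tight throughout. The result also identifies the ratio beyond which longer training stops helping.

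## 1 Introduction

Many deployed systems cannot revise their decision model at every step. They train on recent data, freeze the model, and run it while the environment keeps changing. The designer must then decide how long the system should learn, compared with how long it will pause.

Lee, Jin, Lavaei and Sojoudi (2024) studied this choice in non-stationary reinforcement learning. Their agent forecasts from the past, updates its policy for a while, and then holds it. They split the regret into optimization, forecasting and non-stationarity terms, and choose the ratio of the two durations to balance these terms. We carry the question of this ratio to *selective learning* (Qiao and Valiant, 2019, 2021), where nothing limits how fast the environment changes. We show that the ratio governs the minimax risk itself, and we find the exact order of the dependence.

As an illustration, consider a service that must commit to one of $m$ ranking policies for the coming week. Several policies did almost equally well last week, and some of them are about to fail. Choosing the very best is dangerous, because a tiny lead can lure the service to a failing policy. Spreading the choice widely is also costly, because it gives up real differences in quality. A longer record helps, since policies that fail often will have been seen to fail. The question is how much each extra week of record is worth.

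Our main result, Theorem 5.7, answers this question. Put $k=\ln n$. When the two durations are equal, the optimal excess risk has order

$$
\frac mk\ln\Big(1+\frac{k}{m^2}\Big)\quad\text{if } m\le\sqrt k,
\qquad\qquad
\min\Big\{1,\sqrt{\frac{\ln(1+m^2/k)}{k}}\Big\}\quad\text{if } m>\sqrt k .
$$

This closes the quadratic gap left by Qiao and Valiant (2021, Theorems 3 and 4). It requires both a better algorithm and a stronger lower bound.

Section 3 defines learners with a given ratio. Section 4 presents an algorithm that forecasts, updates and then holds. In Subsection 5.1 we bound its risk (Theorem 5.3) by analyzing the update phase (Lemma 5.1) and the forecast (Lemma 5.2) separately. Subsection 5.2 gives a matching lower bound (Theorem 5.6). Subsection 5.3 derives the minimax rate and the optimal ratio. All proofs are in the appendices.

### Notations

We write $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants. For $x\in[0,1]^m$, the *gap vector* $g(x)$ has entries $g_i(x)=x(i)-\min x$. For a sequence $x_1,x_2,\dots$ and an interval $I$, the average of $x_t$ over $I$ is $x_I$.

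For $0<\varepsilon\le1/4$ we define

$$
B(m,a)=a\ln\Big(1+\frac ma\Big)+m\ln\Big(1+\frac am\Big),\qquad
L(\varepsilon)=\ln\frac{\ln m}{\varepsilon},\qquad
\Lambda(\varepsilon)=L(\varepsilon)+B\Big(m,\frac1{R\varepsilon}\Big).
$$

Since $m\ge2$, we have $L(\varepsilon)\ge1$.

## 2 Related works

### Selective prediction and learning

Drucker (2013) showed that the average of an arbitrary bounded sequence can be predicted on a suitably chosen window with squared error $O(1/\log n)$. The local repetition lemma of Feige, Koren and Tennenholtz (2017) expresses a similar principle. Qiao and Valiant (2019) proved Drucker's rate optimal and introduced selective learning.

The closest work is Qiao and Valiant (2021), which contains the best bounds we know of. Their hybrid exponential weights algorithm has excess risk $O((\log\log m+\log\log n)/\log n)$. Their lower bound for non-adaptive learners is $\Omega(\min\{1,\log\log m/\log n\})$. They list the remaining gap as open even for non-adaptive learners with $m=2$. For bounded recall they prove $O(\sqrt{\log m/\log n})$ and $\Omega(\min\{1,\log m/\log n\})$.

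The random dyadic scale and the telescoping argument that we use come from these works. Running exponential weights over windows is taken from the hybrid algorithm.

### Pausing and regularization in online learning

The focus on the ratio comes from Lee et al. (2024), and our forecast–update–hold design resembles theirs. Their bounds involve variation budgets, and we use none of their theorems.

Our update phase uses the classical small-loss analysis of exponential weights (Littlestone and Warmuth, 1994; Freund and Schapire, 1997). Our forecast uses a shifted entropy. Such regularizers appear in competitive analysis (Buchbinder, Chen and Naor, 2014) and are close to the hypentropy of Ghai, Hazan and Singer (2020). Step 2 in the proof of Lemma 5.2 is in the spirit of Doob's upcrossing inequality.

## 3 Problem Statement

**Loss sequence.** An adversary fixes $x_1,\dots,x_n\in[0,1]^m$ in advance, where $x_t(i)$ is the loss of model $i$ at time $t$. This is the setting of Qiao and Valiant (2021) for a worst-case class of $m\ge2$ models.

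**Update and hold intervals.** Let $R\ge1$ be an integer. A *learner with ratio $R$* acts as follows.

1. Before seeing any data, it draws a pause time $t\ge0$ and a hold duration $w\ge1$ with $t+w\le n$.
2. It reads the loss vectors in the update interval $(t-Rw,t]\cap[n]$, and no others.
3. It chooses a model $\hat\imath$, possibly at random, for the hold interval $W=(t,t+w]$.

The case $R=1$ is the *bounded-recall* class of Qiao and Valiant. Any $R\ge n$ gives their *non-adaptive* class.

**Excess risk.** The quantity of interest is

$$
\mathcal E(n,m,R)=\inf_{\text{learners with ratio }R}\ \sup_{x_1,\dots,x_n}\ \mathbb E\big[x_W(\hat\imath)-\min x_W\big].
$$

**Example.** Let $\mathcal M_1,\dots,\mathcal M_n$ be arbitrary Markov decision processes with values in $[0,1]$, and let $\pi_1,\dots,\pi_m$ be candidate policies. Put $x_t(i)=1-V_t^{\pi_i}$, and suppose that past policy values can be evaluated. The excess risk is then the average suboptimality of the frozen policy, relative to the best candidate for the hold interval.

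## 4 Method

Fix $\varepsilon\in(0,1/4]$. Let $r=2^d$ be the largest power of two that is at most $\min\{(R+1)/2,\ \varepsilon^{-1}\ln m\}$. Set

$$
\bar a=\frac1{r\varepsilon},\qquad
\tau=\min\Big\{1,\frac{\bar a}{m}\Big\},\qquad
\alpha=\frac{\ln(1+1/\tau)}{\varepsilon},\qquad
\beta=\frac{\ln m}{\max\{\varepsilon,1/r\}} .
$$

Let $\psi(p)=\sum_i(p_i+\tau)\ln(p_i+\tau)$. From a vector $x$ of past average losses we form two forecasts of the best model. Both are probability vectors on $[m]$:

$$
p(x)=\arg\min_{p}\big\{\langle p,x\rangle+\psi(p)/\alpha\big\},
\qquad
q_i(x)\propto e^{-\beta x(i)} .
$$

The main forecast $p$ is supported on nearly optimal models. The reserve forecast $q$ has full support and is used only after the main forecast has failed.

Given consecutive windows $W_1,\dots,W_r$ and a probability vector $\pi$, define its updates by

$$
U_v\pi(i)\ \propto\ \pi(i)\exp\Big(-\sum_{v'<v}x_{W_{v'}}(i)\Big),\qquad v\in[r].
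$$

> **Algorithm 1: Forecast, update, hold**
>
> **Input:** $\varepsilon$, $R$, and a number of scales $K$ with $2^{K+d}\le n$.
>
> 1. Draw $j$ uniformly from $\{0,\dots,K-1\}$ and put $w=2^j$.
> 2. Draw a uniform dyadic block $P\subseteq[2^{K+d}]$ of length $2rw$. Call its first and second halves $P^-$ and $P^+$.
> 3. Cut $P^+$ into windows $W_1,\dots,W_r$ of length $w$, and draw $u$ uniformly from $[r]$.
> 4. *Forecast.* Compute $p^-=p(x_{P^-})$ and $q^-=q(x_{P^-})$.
> 5. *Update.* Read $W_1,\dots,W_{u-1}$. If $\sum_{v<u}\langle U_vp^-,g(x_{W_v})\rangle<1$, draw $\hat\imath$ from $U_up^-$. Otherwise draw it from $U_uq^-$.
> 6. *Hold* the model $\hat\imath$ on $W_u$.

The algorithm reads at most the $(2r-1)w\le Rw$ most recent points, so it has ratio $R$. For $R=1$ it simply samples from $p(x_{P^-})$.

For a function $F$ of the block $P$, define its *total over scales* as $\mathsf T[F]=K\,\mathbb E F(P)$, with $P$ drawn as in steps 1 and 2. From now on we abbreviate

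$$
p=p(x_P),\qquad q=q(x_P),\qquad g=g(x_P),\qquad g^\pm=g(x_{P^\pm}).
$$

**Proposition 4.1 (Accuracy on the past).** *For every $x\in[0,1]^m$, if $p_i(x)>0$ then $g_i(x)\le\varepsilon$. Moreover, $\langle q(x),g(x)\rangle\le\max\{\varepsilon,1/r\}$.*

**Proposition 4.2 (Stability across scales).** *Let $D_\psi$ be the Bregman divergence of $\psi$. Then $\mathsf T[D_\psi(p,p^-)]\le2\alpha$ and $\mathsf T[\mathrm{KL}(q\|q^-)]\le2\beta$.*

The bounds in Proposition 4.2 do not grow with $K$. At most scales, therefore, the forecast made from half of a block is close to the one that knows the whole block.

## 5 Theoretical Analysis

We first bound the risk of Algorithm 1. We then show that no learner with the same ratio does better by more than a constant factor.

### 5.1 Risk analysis

For a block $P$, define

$$
V=\sum_i p_i^-\min\{g_i^+,1/r\},
$$

$$
\Delta=\min x_P-\frac{\min x_{P^-}+\min x_{P^+}}2,\qquad
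\Gamma=\min x_{P^+}-\frac1r\sum_{v=1}^r\min x_{W_v}.
$$

All three quantities are nonnegative. The first is the future gap of the main forecast, truncated at $1/r$. The other two measure changes of the best model inside $P$.

**Lemma 5.1 (Update phase).** *Given $P$, the expected excess risk of Algorithm 1 is at most*

$$
\underbrace{4\varepsilon+18V}_{\text{forecasting}}
+\underbrace{\tfrac2r\,\mathrm{KL}(q\|q^-)}_{\text{optimization}}
+\underbrace{4\Delta+20\Gamma}_{\text{non-stationarity}} .
$$

Lemma 5.1 shows what the updates buy: a model that fails is charged at most $1/r$, however badly it fails. The next lemma bounds the sum of these charges.

**Lemma 5.2 (Forecasting risk).** $\mathsf T[V]\le8\varepsilon K+4+64B(m,\bar a)$.

**Theorem 5.3 (Upper bound).** *On every sequence, the expected excess risk of Algorithm 1 is at most*

$$
148\,\varepsilon+\frac{1156\,B(m,\bar a)+40\log_2r+76}{K}.
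$$

*Consequently, $\mathcal E(n,m,R)\le C\varepsilon$ whenever $\ln n\ge2\Lambda(\varepsilon)/\varepsilon$.*

A longer update phase lowers $B(m,\bar a)$ and raises the non-stationarity cost $\log_2 r$. This is why the algorithm caps $r$ even when a larger ratio is allowed.

### 5.2 Lower bound

Fix an integer $S\ge2^{13}$, and put

$$
\delta=1-2^{-1/S},\qquad a=S/R,\qquad L=L(1/S).
$$

Then $1/(2S)\le\delta\le1/S$.

The construction divides the models into $N$ groups whose average rewards are spaced about $\delta$ apart. Over one range of time scales, the leading group suffers outages that the learner cannot anticipate. At longer scales these outages average out and move that group to the back. The next group then leads, and the process repeats $S$ times. We work in continuous time.

**Definition 5.4 (Outage process).** Let $2\le N\le S$ and $M\ge1$ be integers with $NM\le m$. An *outage process* is a stationary process $(\xi_t)_{t\in\mathbb R}$ in $\{0,1\}^M$ with piecewise constant paths. Each coordinate equals $1$ with probability $D=1-(1-\delta)^N$, and has at most one jump per unit time in expectation.

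A length $w>0$ is *hard* if there exist a $\sigma$-field $\mathcal G$ and an event $\Omega\in\mathcal G$ such that the path of $\xi$ on $[-Rw,0]$ is $\mathcal G$-measurable and the following hold.

* **(H1)** On $\Omega$, we have $\mathbb E\big[\frac1w\int_0^w\xi_t(i)\,dt\ \big|\ \mathcal G\big]\ge\frac32\delta$ for every $i\in[M]$.
* **(H2)** With probability at least $1/5$, the event $\Omega$ holds and some coordinate vanishes on $(0,w]$.

The process has *span* $\sigma>0$ if there is a set $\mathcal W\subseteq[1,e^{2\sigma}]$ of hard lengths with $\int_{\mathcal W}dw/w\ge\sigma$.

**Lemma 5.5 (Stacking).** *If an outage process of span $\sigma$ exists, then*

$$
\mathcal E(n,m,R)\ge\frac cS\cdot\frac{\sigma}{\sigma+L}\qquad\text{whenever }\ln n\le S\sigma .
$$

Lemmas B.3–B.5 construct three outage processes. For every choice of parameters, one of them has span $\sigma\gtrsim\Lambda(1/S)$. This gives the following result.

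**Theorem 5.6 (Lower bound).** *For every integer $S\ge2^{13}$, we have $\mathcal E(n,m,R)\ge c/S$ whenever $\ln n\le cS\Lambda(1/S)$.*

### 5.3 Theoretical insight

Theorems 5.3 and 5.6 say that a small excess risk $\varepsilon$ becomes attainable when $\ln n$ reaches the order of $\Lambda(\varepsilon)/\varepsilon$. Solving for $\varepsilon$ gives our main result.

**Theorem 5.7 (Minimax excess risk).** *Let $n\ge100$, $m\ge2$, $R\ge1$ and $k=\ln n$. Then*

$$
\mathcal E(n,m,R)\asymp\min\{1,\ \varepsilon_1+\varepsilon_2\},
$$

*where*

$$
\varepsilon_1=\frac{\ln(k\ln m)}k,\qquad
\varepsilon_2=
\begin{cases}
\dfrac mk\ln\Big(1+\dfrac k{Rm^2}\Big), & Rm^2\le k,\\[3mm]
\sqrt{\dfrac{\ln(1+Rm^2/k)}{Rk}}, & Rm^2>k.
\end{cases}
$$

*For $R=1$, the term $\varepsilon_1$ may be dropped.*

The following table compares the theorem with the bounds of Qiao and Valiant (2021), up to constants.

| Regime | Earlier lower bound | Earlier upper bound | Theorem 5.7 |
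|---|---|---|---|
| $R=1$, $m=2$ | $1/k$ | $1/\sqrt k$ | $(\ln k)/k$ |
| $R=1$, $m\asymp\sqrt k$ | $(\ln k)/k$ | $\sqrt{(\ln k)/k}$ | $1/\sqrt k$ |
| $R=1$, $k\le m\le n$ | $(\ln m)/k$ | $\sqrt{(\ln m)/k}$ | $\sqrt{(\ln m)/k}$ |
| $R\to\infty$, $m=2$ | $1/k$ | $(\ln k)/k$ | $(\ln k)/k$ |

The last row answers their question about two models for non-adaptive learners. For any fixed number of models, equal update and hold durations already give the best rate in $n$. With many models, the update phase must be much longer than the hold.

**Corollary 5.8 (Optimal ratio).** *Suppose $n\ge100$ and $k\le m\le n$. Put $R^*=k\ln m/(\ln k)^2$. Then*

$$
\mathcal E(n,m,R)\asymp\sqrt{\frac{\ln m}{Rk}}\quad\text{for }R\le R^*,
\qquad\qquad
\mathcal E(n,m,R)\asymp\frac{\ln k}{k}\quad\text{for }R\ge R^* .
$$

## 6 Conclusion

We have determined how the ratio between update and hold durations controls the excess risk in an arbitrarily changing environment. The case of equal durations settles the minimax rate of bounded-recall selective learning.

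The lower bound concerns schedules drawn independently of the data, as the definition of bounded recall requires. It does not cover learners that choose when to pause by watching the sequence. We have also assumed that all past losses are visible. Finding the corresponding trade-off under bandit feedback is a natural next step toward reinforcement learning.

## Appendix A. Proofs

We repeatedly use the following identity, which follows from $x_{P^-}+x_{P^+}=2x_P$:

$$
g_i^-+g_i^+=2g_i+2\Delta\qquad(i\in[m]).\tag{1}
$$

**Proof of Proposition 4.1.** Let $i^*$ minimize $x$, and suppose $p_i(x)>0$. Moving mass from $i$ to $i^*$ cannot lower the objective that defines $p(x)$. Hence

$$
x(i)+\alpha^{-1}\ln(p_i(x)+\tau)\le x(i^*)+\alpha^{-1}\ln(p_{i^*}(x)+\tau).
$$

This gives $g_i(x)\le\alpha^{-1}\ln((1+\tau)/\tau)=\varepsilon$.

The vector $q(x)$ minimizes $\langle\pi,x\rangle+\beta^{-1}\sum_i\pi_i\ln\pi_i$ over probability vectors $\pi$. Comparing it with the point mass at $i^*$ gives $\langle q(x),g(x)\rangle\le\beta^{-1}\ln m$. ∎

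**Proof of Proposition 4.2.** Let $\Phi(x)=\min_\pi\{\langle\pi,x\rangle+\psi(\pi)/\alpha\}$, the minimum being over probability vectors. The oscillation of $\Phi$ on $[0,1]^m$ is at most $1$. First-order optimality of $p^-$ and the definition of $\Phi$ give

$$
\langle p,x_{P^-}\rangle+\frac{\psi(p)}\alpha\ge\Phi(x_{P^-})+\frac{D_\psi(p,p^-)}\alpha,
\qquad
\langle p,x_{P^+}\rangle+\frac{\psi(p)}\alpha\ge\Phi(x_{P^+}).
$$

The two left sides average to $\Phi(x_P)$. Therefore

$$
D_\psi(p,p^-)\le2\alpha\Big(\Phi(x_P)-\frac{\Phi(x_{P^-})+\Phi(x_{P^+})}2\Big),
$$

and Lemma B.1 gives the first bound. The same argument with $\beta$ and the regularizer $\sum_i\pi_i\ln\pi_i$ gives the second. ∎

**Proof of Lemma 5.1.** Put $y_v=g(x_{W_v})\in[0,1]^m$. Then $\sum_vy_v(i)=r(g_i^++\Gamma)$. Replacing $x_{W_v}$ by $y_v$ does not change the updates. For a probability vector $\pi$, let

$$
Z(\pi)=\sum_{v=1}^r\langle U_v\pi,y_v\rangle .
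$$

Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$
\sum_i\pi_ie^{-r(g_i^++\Gamma)}=\prod_{v=1}^r\langle U_v\pi,e^{-y_v}\rangle\le e^{-Z(\pi)/2}.\tag{2}
$$

First take $\pi=p^-$. Using $1-e^{-y-y'}\le\min\{y,1\}+y'$ for $y,y'\ge0$, we get $1-e^{-Z(p^-)/2}\le r(V+\Gamma)$. Since $1-e^{-z/2}\ge\min\{z,1\}/3$ for $z\ge0$, it follows that

$$
\min\{Z(p^-),1\}\le3r(V+\Gamma).\tag{3}
$$

Next take $\pi=q^-$. By Jensen's inequality, the logarithm of the left side of (2) is at least $-r\langle q,g^+\rangle-r\Gamma-\mathrm{KL}(q\|q^-)$. By (1) and Proposition 4.1, $\langle q,g^+\rangle\le2\varepsilon+2/r+2\Delta$. Hence

$$
Z(q^-)\le4+4r\varepsilon+4r\Delta+2r\Gamma+2\,\mathrm{KL}(q\|q^-).\tag{4}
$$

Let $X$ be the sum over $u\in[r]$ of the expected excess risk given $(P,u)$. We must bound $X/r$.

If $Z(p^-)<1$, the reserve forecast is never used. Then $X=Z(p^-)\le3r(V+\Gamma)$ by (3).

If $Z(p^-)\ge1$, the indices $u$ that use the main forecast contribute at most $2$ in total. The other indices contribute at most $Z(q^-)$. In this case (3) gives $6\le18r(V+\Gamma)$, so by (4),

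$$
X\le18r(V+\Gamma)+4r\varepsilon+4r\Delta+2r\Gamma+2\,\mathrm{KL}(q\|q^-).
$$

Both cases give the stated bound. ∎

**Proof of Lemma 5.2.**

*Step 1: reduction to models that lose weight.* Let $A=\{i:p_i^->2p_i\}$. By (1) and Proposition 4.1, the models outside $A$ contribute at most $2\langle p,g^+\rangle\le4\varepsilon+4\Delta$ to $V$. For $\theta\in(0,1]$, define

$$
\mu(\theta)=\mathsf T\Big[\sum_{i\in A}p_i^-\mathbf 1\{g_i^+\ge\theta\}\Big],
\qquad
\nu(\theta)=\mathsf T\Big[\sum_{i\in A}\mathbf 1\{g_i^+\ge\theta\}\Big].
$$

Lemma B.1 gives $\mathsf T[\Delta]\le1$, so

$$
\mathsf T[V]\le4\varepsilon K+4+\int_0^{1/r}\mu(\theta)\,d\theta .\tag{5}
$$

Since $\mu\le K$, the range $\theta<4\varepsilon$ contributes at most $4\varepsilon K$ to the integral. From now on let $\theta\ge4\varepsilon$.

*Step 2: each model can fail only a limited number of times.* Put $f(y)=\min\{y,\theta/2\}$ and

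$$
\kappa_i=f\Big(\frac{g_i^-+g_i^+}2\Big)-\frac{f(g_i^-)+f(g_i^+)}2 .
$$

Concavity gives $\kappa_i\ge0$. If $i\in A$, then $p_i^->0$, so $g_i^-\le\varepsilon\le\theta/4$. If also $g_i^+\ge\theta$, then $\kappa_i\ge\theta/2-3\theta/8=\theta/8$.

By (1), the first term of $\kappa_i$ is at most $f(g_i)+\Delta$. Applying Lemma B.1 to $x\mapsto f(g_i(x))$ gives $\mathsf T[\kappa_i]\le\theta/2+1\le3/2$. Summing over $i$, we obtain

$$
\mu(\theta)\le\nu(\theta)\le12m/\theta .\tag{6}
$$

*Step 3: stability limits the weight that is lost.* The divergence $D_\psi$ is a sum of nonnegative coordinate terms, and the second derivative of $(y+\tau)\ln(y+\tau)$ is $1/(y+\tau)$. The term of a model $i\in A$ is therefore at least

$$
\frac{(p_i^--p_i)^2}{2(p_i^-+\tau)}\ge\frac{(p_i^-)^2}{8(p_i^-+\tau)} .
$$

Proposition 4.2 now gives $\mathsf T\big[\sum_{i\in A}(p_i^-)^2/(p_i^-+\tau)\big]\le16\alpha$. By the Cauchy–Schwarz inequality, $\mu^2\le16\alpha(\mu+\tau\nu)$. Together with (6), this yields

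$$
\mu(\theta)\le16\alpha+\sqrt{192\,\alpha\tau m/\theta}.\tag{7}
$$

*Step 4: integration.* Suppose first that $\bar a\le m$, and put $\ell=\ln(1+m/\bar a)\ge\ln2$. Then $\alpha/r=\bar a\ell$ and $\tau m=\bar a$. The right side of (7) integrates over $(0,1/r]$ to

$$
16\bar a\ell+2\bar a\sqrt{192\,\ell}\le50\,\bar a\ell\le50B(m,\bar a).
$$

Now suppose that $\bar a>m$. Then $\tau=1$ and $\alpha=(\ln2)/\varepsilon$, so (7) gives $\mu(\theta)\le12/\varepsilon+12\sqrt{m/(\varepsilon\theta)}$. Use this bound for $\theta\le m\varepsilon$, and use (6) for $m\varepsilon<\theta\le1/r$. The integral over $\theta\ge4\varepsilon$ is at most

$$
36m+12m\ln(\bar a/m)\le64B(m,\bar a).
$$

Substituting into (5) completes the proof. ∎

**Proof of Theorem 5.3.** By Lemma B.2(c), $\beta/r=\min\{\bar a,1\}\ln m\le B(m,\bar a)$. Apply $\mathsf T$ to Lemma 5.1, and use Lemma 5.2, Proposition 4.2 and Lemma B.1. This shows that $K$ times the risk is at most

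$$
4\varepsilon K+18\big(8\varepsilon K+4+64B(m,\bar a)\big)+4B(m,\bar a)+4+40d,
$$

which is the first claim.

The choice of $r$ gives $d\le2L(\varepsilon)$ and $\bar a\le\max\{4/(R\varepsilon),\,2/\ln m\}$. By Lemma B.2(a) and (c),

$$
B(m,\bar a)\le4B\big(m,1/(R\varepsilon)\big)+6 .
$$

Taking $K=\lceil\Lambda(\varepsilon)/\varepsilon\rceil$ therefore gives risk at most $C\varepsilon$. This choice is allowed because $(K+d)\ln2\le2\Lambda(\varepsilon)/\varepsilon\le\ln n$. ∎

**Proof of Lemma 5.5.**

*Step 1: the random instance.* Let $G=\lceil e^{2\sigma}\rceil$, $J=\lceil C_0S^2\ln m\rceil$ and $H=2GJ$. Choose the absolute constant $C_0$ so that

$$
J\ge32,\qquad \sqrt{2\ln(2m)/J}\le\delta/2560 .
$$

Then $2\sigma\le\ln H\lesssim\sigma+L$.

Draw $\omega,\omega'$ independently and uniformly from $[0,1)$. For $s=0,\dots,S-1$, *layer* $s$ has time unit $h_s=H^{s-\omega}$ and block length $b_s=2Gh_s$. Thus $h_{s+1}=Jb_s$. The blocks of layer $s$ have endpoints in $\omega'b_{S-1}+b_s\mathbb Z$, so the grids of the different layers are nested.

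On each block of layer $s$, let $\xi_t^s$ be a fresh independent copy of the outage process, evaluated at $t/h_s$.

Index $NM$ of the models by pairs $(\gamma,i)$, with group $\gamma\in\{0,\dots,N-1\}$ and $i\in[M]$. The reward of $(\gamma,i)$ at time $t$ is

$$
(1-\delta)^\gamma\prod_{\substack{0\le s<S\\ s\equiv\gamma\ (\mathrm{mod}\ N)}}\big(1-\xi_t^s(i)\big).
$$

Any remaining models have reward $0$. For an integer $t$, the loss $x_t$ is one minus the average reward over $(t-1,t]$.

The learner's schedule is independent of this instance. We may therefore condition on all its random bits, which fixes $W=(t,t+w]$. We have $1\le w\le n\le H^{S-1}$.

Put $s=\lfloor\log_Hw+\omega\rfloor\le S-1$. Then $\log_H(w/h_s)$ is uniform on $[0,1)$, so $w/h_s\in\mathcal W$ with probability at least $\sigma/\ln H$. Fix such an $\omega$. It suffices to show that the conditional expected excess risk is at least $\delta/2560$.

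*Step 2: finer layers average out.* Define *smoothed* rewards by replacing each factor from a layer $s'<s$ by its mean $(1-\delta)^N$. If $s=0$, nothing changes.

Otherwise, condition on $\omega'$ and on the layers $s'\ge s$. For each model, the difference between its true and smoothed averages on $W$ is a sum of independent centered terms, one for each block of layer $s-1$. The term of a block $I$ lies in an interval of length $|I\cap W|/w$. The squares of these lengths sum to at most $b_{s-1}/w\le1/J$.

By Hoeffding's lemma and the standard maximal inequality, the expected largest absolute difference over the $m$ models is at most $\sqrt{\ln(2m)/(2J)}$. Smoothing therefore changes the expected excess risk by at most $\delta/2560$. It remains to prove that the expected smoothed excess risk is at least $\delta/1280$.

*Step 3: every choice is costly.* Put $z=(1-\delta)^s\ge1/2$, and call group $s\bmod N$ the *leading* group. After smoothing, the constant factor in the reward of group $\gamma$ is $(1-\delta)^{s_\gamma}$, where $s_\gamma$ is the least integer that is at least $s$ and congruent to $\gamma$ modulo $N$. This factor equals $z$ for the leading group and $z(1-\delta)$ for the next group. It is at most $z(1-\delta)$ for all other groups.

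Since $w\le b_s/2$, with probability at least $1/2$ the window $W$ lies in a single block of layer $s$. It then lies in a single block of every coarser layer as well. Fix such an $\omega'$.

Let $\mathcal G$ and $\Omega$ be those of Definition 5.4 for the copy used on this block of layer $s$, translated to time $t$. Let $\mathcal F$ be generated by $\mathcal G$ and all other copies in all layers. The learner's choice is $\mathcal F$-measurable, and (H1) remains true with $\mathcal F$ in place of $\mathcal G$. Define two events:

* $A_1$: some model of the leading group has smoothed reward $z$ throughout $W$;
* $A_2$: the first model of the next group has smoothed reward $z(1-\delta)$ throughout $W$.

Note that $A_2\in\mathcal F$. Work on $\Omega\cap A_2$.

If the learner picks model $i$ of the leading group, its smoothed excess risk is at least $z\big(\frac1w\int_W\xi^s_{t'}(i)\,dt'-\delta\big)$. By (H1), the conditional mean of this quantity is at least $z\delta/2$. If it picks any other model, its smoothed excess risk is at least $z\delta\,\mathbf 1_{A_1}$.

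In both cases the conditional mean given $\mathcal F$ is at least $\frac\delta4\Pr(A_1\mid\mathcal F)$. Excess risk is nonnegative everywhere, so its expectation is at least $\frac\delta4\Pr(\Omega\cap A_1\cap A_2)$.

*Step 4: the good event is likely enough.* By (H2), with probability at least $1/5$ the event $\Omega$ holds and some coordinate of $\xi^s$ vanishes on $W$. Let $i^*$ be the first such coordinate. It is independent of the coarser layers. Both $A_1$ and $A_2$ hold if the coarser layers vanish on $W$ for model $i^*$ of the leading group and for the first model of the next group.

These two models are affected by disjoint sets of layers, each of size at most $\lceil S/N\rceil$. All the relevant coordinates vanish at time $t$ with probability at least

$$
(1-D)^{2\lceil S/N\rceil}\ge(1-\delta)^{2(S+N)}\ge1/16 .
$$

The probability that one of them jumps during $W$ is at most $\sum_{s'>s}w/h_{s'}\le1/J\le1/32$. Including the probability of the event for $\omega'$, the expected smoothed excess risk is at least

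$$
\frac12\cdot\frac\delta4\cdot\frac15\cdot\frac1{32}=\frac{\delta}{1280}.
$$

The claimed bound thus holds on average over the instance. For each learner it therefore holds for some fixed sequence. ∎

**Proof of Theorem 5.6.** Write $B=B(m,a)$, so that $\Lambda(1/S)=L+B$. By Lemma 5.5, it suffices to find an outage process with span $\sigma\gtrsim L+B$. Note that $L\ge\frac12\ln S$. Let $C_1$ be a sufficiently large absolute constant.

If $B\le C_1L$, use Lemma B.3. This case includes every $m<32$, because then $B\le m\ln(1+S)+m\lesssim L$.

Now suppose $B>C_1L$, so that $m\ge32$. If $a\ge2^{13}$, use Lemma B.4.

If $a<2^{13}$, Lemma B.2(c) gives $B\le a\ln m+2^{13}+1$. For large $C_1$ it follows that $a\ln m\ge B/2\ge C_1L/2$. Hence $\ln m\ge2^{-14}C_1L\ge2\ln S$. Lemma B.5 then applies and gives $\sigma\gtrsim a\ln m\gtrsim L+B$. ∎

**Proof of Theorem 5.7.** Put $F_1(\varepsilon)=L(\varepsilon)/\varepsilon$ and $F_2(\varepsilon)=B(m,1/(R\varepsilon))/\varepsilon$, extending these formulas to all $\varepsilon>0$. Both functions decrease wherever they are positive. We first check that $F_1(\varepsilon_1)\asymp F_2(\varepsilon_2)\asymp k$.

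Since $k\ln m\ge e$, we have

$$
L(\varepsilon_1)=\ln\frac{k\ln m}{\ln(k\ln m)}\asymp\ln(k\ln m),
$$

and so $F_1(\varepsilon_1)\asymp k$.

For $F_2$, put $y=k/(Rm^2)$ and $a_2=1/(R\varepsilon_2)$, and use Lemma B.2(b).

* If $y\ge1$, then $a_2=my/\ln(1+y)\ge m$. Hence $B(m,a_2)\asymp m\ln(1+y)=k\varepsilon_2$.
* If $y<1$, put $\ell=\ln(1+1/y)$. Then $a_2=m\sqrt{y/\ell}\lesssim m$. Hence $B(m,a_2)\asymp a_2\ln(1+\sqrt{\ell/y})\asymp a_2\ell=k\varepsilon_2$.

Now let $F=F_1+F_2$ and $\hat\varepsilon=\min\{1/4,\max\{\varepsilon_1,\varepsilon_2\}\}$. We have $F(\hat\varepsilon)\gtrsim k$, and also $F(\hat\varepsilon)\lesssim k$ if $\hat\varepsilon<1/4$. Since $\Lambda$ is nonincreasing, $F(\varepsilon/T)\ge TF(\varepsilon)$ for all $T\ge1$ and $\varepsilon\le1/4$. Let $T$ be a large absolute constant.

For the lower bound, apply Theorem 5.6 with $S=\lceil T/\hat\varepsilon\rceil$. Its hypothesis holds because $S\Lambda(1/S)=F(1/S)\ge TF(\hat\varepsilon)$. This gives $\mathcal E\gtrsim\hat\varepsilon$.

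For the upper bound, suppose first that $T\hat\varepsilon\le1/4$. Then $F(T\hat\varepsilon)\le F(\hat\varepsilon)/T\le k/2$, and Theorem 5.3 gives $\mathcal E\lesssim\hat\varepsilon$. Otherwise $\mathcal E\le1\lesssim\hat\varepsilon$.

Finally, let $R=1$ and $\varepsilon\le1/4$. By monotonicity, $B(m,1/\varepsilon)\ge\max\{\ln(1+m),\ln(1+1/\varepsilon)\}$. Hence $F_1\le2F_2$, and the same argument works with $\hat\varepsilon=\min\{1/4,\varepsilon_2\}$. ∎

**Proof of Corollary 5.8.** Since $\ln m\le k$, we have $\varepsilon_1\asymp(\ln k)/k$. Also $Rm^2>k$ for every $R\ge1$, and $1\le R^*\le m^2$.

For real $R\in[1,R^*]$ we have $\ln(1+Rm^2/k)\asymp\ln m$, so $\varepsilon_2\asymp\sqrt{\ln m/(Rk)}$. This last expression is at most $1$, and it equals $(\ln k)/k$ at $R=R^*$. The quantity $\varepsilon_2$ decreases in $R$, so both claims follow from Theorem 5.7. ∎

## Appendix B. Supplementary lemmas

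**Lemma B.1 (Telescoping).** *For every bounded function $\varphi:[0,1]^m\to\mathbb R$,*

$$
\mathsf T\Big[\varphi(x_P)-\frac{\varphi(x_{P^-})+\varphi(x_{P^+})}2\Big]\le\sup\varphi-\inf\varphi .
$$

*Moreover, $\mathsf T[\Delta]\le1$ and $\mathsf T[\Gamma]\le2d$.*

*Proof.* Let $\varphi_j$ be the average of $\varphi(x_I)$ over the dyadic blocks $I\subseteq[2^{K+d}]$ of length $2^j$. The left side equals

$$
\sum_{j<K}(\varphi_{j+d+1}-\varphi_{j+d})=\varphi_{K+d}-\varphi_d .
$$

This proves the first claim. Taking $\varphi=\min$ gives the bound on $\Delta$.

Keep $\varphi=\min$. The analogue of $\Gamma$ for $P^-$ is nonnegative. At scale $j$, the expected average of $\Gamma$ and this analogue is $\varphi_{j+d}-\varphi_j$. Hence $\mathsf T[\Gamma]\le2\sum_{j<K}(\varphi_{j+d}-\varphi_j)\le2d$. ∎

**Lemma B.2 (Properties of $B$).** *Let $m\ge2$ and $a>0$.*

*(a) The function $B$ increases in each argument, and $B(m,Ta)\le TB(m,a)$ for $T\ge1$.*

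*(b) With $y=\min\{m,a\}$ and $Y=\max\{m,a\}$, we have $y\ln(1+Y/y)\le B(m,a)\le3y\ln(1+Y/y)$.*

*(c) We have $\min\{a,1\}\ln m\le B(m,a)\le a\ln m+a+1$.*

*Proof.* On positive real arguments, $B$ is symmetric and homogeneous of degree one, and $\partial B/\partial a=\ln(1+m/a)>0$. This gives (a).

Part (b) follows from $Y\ln(1+y/Y)\le y$ and $\ln(1+Y/y)\ge\ln2$.

For the lower bound in (c), use the first term of $B$ when $a\le1$, and monotonicity when $a>1$. For the upper bound, use $1+m/a\le m(1+1/a)$ and $\ln(1+x)\le x$. ∎

The remaining lemmas use the notation of Subsection 5.2. A *Bernoulli cell process of length $\ell$* is built from a uniformly shifted grid of mesh $\ell$. It takes an independent Bernoulli($D$) value on each cell. It is stationary, and it has at most $2D/\ell$ jumps per unit time in expectation. Note that $N\delta/2\le D\le\min\{N\delta,1/2\}$, because $N\le S$.

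**Lemma B.3 (Independent outages).** *There is an outage process with span at least $L/2$.*

*Proof.* Take $N=2$ and $M=\lfloor m/2\rfloor$, so that $D=2\delta-\delta^2$. Let the coordinates be independent Bernoulli cell processes of length $1$. Let $\mathcal G$ reveal the grids and all cells that meet $(-\infty,0]$, and let $\Omega$ be the sure event.

Put $X=\frac S4\log_2(2M)$, and let $8\le w\le X$. Unrevealed cells cover at least $7/8$ of $(0,w]$, and $\frac78D\ge\frac32\delta$. This gives (H1).

At most $w+2\le2w$ cells of a coordinate meet $(0,w]$. The coordinate therefore vanishes there with probability at least $(1-\delta)^{4w}\ge1/(2M)$. Some coordinate does so with probability at least $1-e^{-1/2}>1/5$, which gives (H2).

Take $\mathcal W=[8,X]$ and $\sigma=\ln(X/8)$. Since $X\ge64$, we have $X\le e^{2\sigma}$. Finally, $\log_2(2M)\ge\frac12\ln m$, so $\sigma\ge L-\ln64\ge L/2$. ∎

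**Lemma B.4 (Shared outages with hidden types).** *If $m\ge32$ and $a\ge2^{13}$, there is an outage process with span $\sigma\gtrsim B(m,a)$.*

*Proof.* Set

$$
N=\min\{m,\lfloor a/256\rfloor\},\quad
M=\lfloor m/N\rfloor,\quad
f=\frac8N,\quad
Q=\frac1{64RD},\quad
E=\Big\lfloor\frac{N\ln(2M)}{16}\Big\rfloor .
$$

Then $N\ge32$, $E\ge1$ and $Q\ge a/(64N)\ge4$.

For $j=0,\dots,E$, let $\zeta^j$ be independent Bernoulli cell processes of length $Q^j$. Independently give each coordinate $i$ a type $T_i\in\{0,\dots,E\}$ with $\Pr(T_i\ge j)=(1-f)^j$. Put $\xi(i)=\zeta^{T_i}$, so coordinates of the same type share their outages.

We claim that every $w\in[2Q^j,Q^{j+1}]$ with $0\le j<E$ is hard. Let $\mathcal G$ reveal:

* all the grids, and the entire processes $\zeta^{l}$ for $l>j$;
* the cells of $\zeta^l$ that meet $(-\infty,0]$, for $l\le j$;
* the path of $\xi$ on $[-Rw,0]$.

Let $\Omega$ be the event that $\zeta^j$ vanishes on $[-Rw,0]$ and that every $\zeta^l$ with $l>j$ is constant on $[-Rw,w]$.

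*Proof of (H1).* Given $\mathcal G$, the type $T_i$ has its prior law, conditioned on the set of types whose process agrees with $\xi(i)$ on $[-Rw,0]$. It is independent of the unrevealed cells. For each type $l\le j$, unrevealed cells cover at least half of $(0,w]$. Such a type therefore has an expected outage fraction of at least $D/2$.

Work on $\Omega$. If $\xi(i)$ is not identically zero on $[-Rw,0]$, then every consistent type $l>j$ equals $1$ throughout $(0,w]$. The expected outage fraction is then at least $D/2$.

If $\xi(i)$ is identically zero there, then type $j$ is consistent, and so

$$
\Pr(T_i\le j\mid\mathcal G)\ge\frac{\Pr(T_i=j)}{\Pr(T_i\ge j)}=f .
$$

In both cases the expected outage fraction is at least $fD/2\ge2\delta$.

*Proof of (H2).* The expected number of jumps of $\zeta^l$ on $[-Rw,w]$ is at most $4DRw/Q^l\le Q^{j-l}/16$. The sum over $l\ge j$ is at most $1/12$. Also $D\le1/256$. Hence, with probability at least $1-\frac1{12}-2D\ge\frac34$, the event $\Omega$ holds and $\zeta^E$ vanishes on $(0,w]$.

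Moreover, $(1-f)^E\ge e^{-2fE}\ge1/(2M)$. Independently of the cell processes, some coordinate therefore has type $E$ with probability at least $1-e^{-1/2}\ge1/3$. This proves (H2).

The hard intervals lie in $[1,Q^E]$. Their total logarithmic measure is $\sigma=E\ln(Q/2)\ge\frac12E\ln Q$. Thus $\sigma$ is a span, and

$$
\sigma\gtrsim N\ln(2M)\ln\frac a{64N}.
$$

If $N=m$, this is $\gtrsim m\ln(1+a/m)$. Otherwise $N\asymp a\lesssim m$, and it is $\gtrsim a\ln(1+m/a)$. In either case Lemma B.2(b) gives $\sigma\gtrsim B(m,a)$. ∎

**Lemma B.5 (Hidden switching rates).** *If $a<2^{13}$, $m\ge S^2$, and $a\ln m$ exceeds a sufficiently large absolute constant, there is an outage process with span $\sigma\gtrsim a\ln m$.*

*Proof.* Take $N=S$, so that $D=1/2$, and take $M=\lfloor m/S\rfloor\ge m^{1/3}$. Put

$$
\rho=\tfrac12e^{-16/a},\qquad
E=\Big\lfloor\frac{\ln M}{\ln(1/\rho)}\Big\rfloor,\qquad
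\lambda_j=8\delta\,2^{-j}.
$$

Since $a<2^{13}$, we have $\ln(1/\rho)\lesssim1/a$. The hypotheses then give $E\ge1$ and $E\gtrsim a\ln m$.

The coordinates are independent. Coordinate $i$ has a type $T_i\in\{0,\dots,E\}$ with $\Pr(T_i\ge j)=\rho^j$. Given its type, it is the stationary chain on $\{0,1\}$ that flips at rate $\lambda_{T_i}$.

Let $w\in[2^j,2^{j+1}]$ with $0\le j<E$. Then $8\delta\le\lambda_jw\le16\delta\le1/4$ and $\lambda_jRw\le16/a$. Let $\mathcal G$ be generated by the path on $[-Rw,0]$, and let $\Omega$ be the sure event.

Under type $l$, a past with $F$ flips has likelihood proportional to $\lambda_l^Fe^{-\lambda_lRw}$. For $l>j$, this is at most $e^{16/a}$ times its likelihood under type $j$. Therefore, for every observed past,

$$
\frac{\Pr(T_i>j\mid\mathcal G)}{\Pr(T_i=j\mid\mathcal G)}\le e^{16/a}\frac\rho{1-\rho}\le1 .
$$

So $\Pr(T_i\le j\mid\mathcal G)\ge1/2$.

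Given a type at most $j$ and any past, the coordinate equals $1$ at time $t\in(0,w]$ with probability at least $\frac12(1-e^{-2\lambda_jt})\ge\frac34\lambda_jt$. Its expected outage fraction is then at least $\frac38\lambda_jw\ge3\delta$. This proves (H1).

Since $\rho^E\ge1/M$, some coordinate has type $E$ with probability at least $1-1/e$. The first such coordinate vanishes on $(0,w]$ with probability $\frac12e^{-\lambda_Ew}\ge\frac38$. The product of these probabilities exceeds $1/5$, which proves (H2).

All lengths in $[1,2^E]$ are therefore hard, and $\sigma=E\ln2$ is a span. ∎
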